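\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\Rej}{\mathrm{Rej}}
\newcommand{\Theft}{\mathrm{Theft}}
\newcommand{\loss}{\mathcal{L}}

\begin{document}
\title{Worst-Case System Loss in Announcement Games: A Threshold at Half of the Validators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Worst-Case System Loss in Announcement Games}
\institute{}
\maketitle

\begin{abstract}
In an optimistic rollup, an aggregator announces a block, and a validator can learn whether it is valid only by paying a cost $C$. An invalid block that nobody challenges steals a value $Z$. Liu and Zeng computed the expected theft, or system loss, in Nash equilibria of a particular reward rule. We ask for the least loss that any mechanism with bounded deposits and rewards can guarantee. The players' information may be correlated, the aggregator may secretly hold $t$ of the $n$ validator accounts, and an invalid block may be worth up to $G>0$ to him even when caught. Mechanisms may be interactive, but they must keep attacks rare and cannot use secret forced errors or certificates of execution.

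For $t\ge n/2$ the optimal loss is asymptotically $CGZ/((n-t)VW)$, where $V$ is the deposit per account and $W$ is the sum of all deposits and rewards. This holds when $Z$ is large relative to $W$, while $C$, $G$, the rewards, each independent validator's stake and the loss itself are small relative to the deposits. In this range the deposit needed for a given loss grows as $\sqrt Z$. The optimum is attained by paying the deposits of free-riders to an aggregator who exposes his own invalid block. For $t<n/2$, with one account per independent validator and a large enough aggregator deposit, we give an auction whose loss is at most logarithmic in $Z$, and bounded if $n\ge 2t+2$.
\end{abstract}

\section{Introduction}
An announcement game has a simple rule: a public claim stands unless somebody refutes it before a deadline. Optimistic rollups apply this rule to blocks of Layer-2 transactions. The Layer-1 chain does not execute these blocks. It only checks fraud proofs submitted against them. There are two roles:
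\begin{itemize}
\item \textbf{Aggregator}: He stakes a deposit $S$ and announces a valid or an invalid block. If an invalid block is finalized, he steals a value $Z$.
\item \textbf{Validator}: He stakes a deposit $V$ on each of his accounts. He may pay $C$ to verify the block, or free-ride on the others.
\end{itemize}

Verification pays only if some blocks are invalid, so the usual reward rules lead to occasional theft. Liu and Zeng~\cite{LZ} call the expected amount stolen the \emph{system loss}. They compute it for a reward rule in which challengers share part of the aggregator's deposit. They then look for ways to lower it, including free choice of deposits and a subsidy for caught aggregators. This leaves the underlying design question open: how small can the loss be made, and by which mechanism?

A useful answer should not depend on facts that the designer cannot observe. We consider three such facts.

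First, the players' decisions need not be independent. The Nash losses computed in~\cite{LZ} stay bounded as $Z$ grows, but the same game has a correlated equilibrium whose loss is linear in $Z$ (Proposition~\ref{prop:standard}). Second, a chain that lets validators open many accounts also lets the aggregator open validator accounts. We allow him up to $t$ of the $n$ accounts and write $m=n-t$. Third, a rejected block delays the chain, and the aggregator may value the delay. We allow this private gain to be anywhere in $[0,G]$.

We therefore judge a mechanism by its worst equilibrium over all information structures, ownership patterns and private gains. We also require invalid blocks to be rare, since a chain that rejects every block has no theft. As in~\cite{LZ}, verifying a valid block reveals only that it is valid, and independent parties make no side payments.

Let $W$ be the sum of all deposits and rewards. Our contributions are the following.
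\begin{enumerate}
\item \emph{A lower bound for all mechanisms} (Theorem~\ref{thm:lower}). Let $t\ge n/2$, $0<\eta<1/3$, $0<G\le mV$, $C\le\eta W$ and $Z>W$. We exhibit one environment in which every equilibrium of every mechanism has attack probability at least $\eta$, or loss at least an explicit quantity that grows linearly in $Z$. The mechanism may use any finite number of rounds, private messages and hidden coins.

\item \emph{A matching mechanism} (Theorems~\ref{thm:confession} and~\ref{thm:main}). A one-round \emph{confession mechanism} meets this bound, including its leading constant. For $t\ge n/2$, in the parameter range of Theorem~\ref{thm:main}, the optimal loss is within a factor $1\pm6\eta$ of
\[
\loss_0=\frac{C\,G\,Z}{mV\cdot W}.
\]
In that range the total deposit needed for a given loss is of order $\sqrt Z$. The reward rule of~\cite{LZ} needs a deposit of order $Z$.

\item \emph{A threshold at $n/2$} (Theorem~\ref{thm:auction}). Suppose that $t<n/2$, that each independent validator holds one account, that the validator reward is positive, and that $S\ge\max\{4G,16(t+1)C\}$. Then an \emph{audit auction} has loss bounded independently of $Z$ if $n\ge2t+2$, and $O(\log Z)$ if $n=2t+1$.
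\end{enumerate}

\section{Related Works}
Luu et al.~\cite{Luu} identified the verifier's dilemma. Li~\cite{Li}, Mamageishvili and Felten~\cite{MF}, Landis~\cite{Landis}, and Liu and Zeng~\cite{LZ} study its rollup form through the mixed Nash equilibria of given reward rules. Lee~\cite{Lee} and Lee, Nguyen and Lee~\cite{LNL} consider a proposer who recovers part of his deposit through colluding challengers. The latter paper determines when honest challengers can be compensated while the proposer is still punished. These works do not optimize the loss over all mechanisms.

Another line of work makes verification profitable without real attacks. Truebit~\cite{Truebit} secretly orders occasional errors, Rahman~\cite{Rahman} uses a mediator to test a monitor, and Zhao, Chen and Zhou~\cite{ZCZ} combine planted flags with peer prediction. Attention tests and proofs of diligence~\cite{MF,PoD,RAT,ABCM} ask for data that only an execution of the block is supposed to provide. These methods rely on a coin or an execution trace not reaching validators who have done no work; see~\cite{ABCM} for a discussion of the trace assumption. Our model has no such secret, and our lower bound does not apply where one can be kept.

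Two recent papers give tight bounds for neighbouring problems. Mouallem et al.~\cite{MBEJ}, building on the Chainlink~2.0 white paper~\cite{Chainlink}, pay the deposits of silent nodes to nodes that raise an alert. They obtain a bribery cost quadratic in the number of nodes and show that this order is optimal. In their game the event to be reported is given and costs nothing to observe. Bahrani, Neuder and Weinberg~\cite{BNW} optimize the procurement of proofs from partly adversarial provers, where delivery of the work is observable. In an announcement game the event is chosen by the attacker, and work on a valid block is invisible.

We use several earlier ideas. The bounty in the confession mechanism is that of~\cite{Chainlink,MBEJ}. A footnote in~\cite{MF} observes that an asserter could challenge his own claim and collect the stakes of inattentive validators, and~\cite{LZ} proposes subsidizing caught aggregators. We show that such a payment, suitably priced, attains the optimum. Our worst-case criterion follows correlated equilibrium~\cite{Aumann}, Bayes correlated equilibrium~\cite{BM} and informationally robust auction design~\cite{BD}. The lower bound lets one half of the accounts simulate other players, a device familiar from cryptographic impossibility results such as~\cite{Cleve}. The random cancellation in our auction was suggested by the random stopping round in partially fair computation~\cite{GK}.

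\section{Model}
There is one aggregator $\mathcal A$ and there are $n$ validator accounts. From now on, a \emph{validator} is a party other than $\mathcal A$ who holds accounts. Anyone acting on behalf of $\mathcal A$ is counted among the accounts of $\mathcal A$.

\subsection{Parameters}
Table~\ref{tab:notation} lists the parameters. They follow~\cite{LZ}, except that our $Z$ does not include the aggregator reward.

\begin{table}[ht]
\centering
\caption{Parameters}\label{tab:notation}
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\
\hline
$Z$ & Value stolen by a finalized invalid block\\
$S$, $V$ & Deposit of the aggregator, and of each account\\
$B$, $T$ & Aggregator reward and total validator reward\\
$U$ & Reward budget, $U=B+T$\\
$W$ & Money available to the mechanism, $W=S+nV+U$\\
$C$ & Cost of verification, paid once per validator\\
$G$ & Largest private gain from an invalid block, caught or not\\
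$t$, $m$ & $\mathcal A$ holds at most $t<n$ accounts, and $m=n-t$\\
$k$ & Each validator holds at most $k$ accounts\\
\hline
\end{tabular}
\end{table}

We take $Z,S,V,C>0$ and $B,T,G\ge0$. In the \emph{KYC} (know your customer) scenario, identities are checked and $k=1$, although $\mathcal A$ may still control $t$ accounts. In the \emph{non-KYC} scenario, $k$ may exceed $1$ and $t$ may be close to $n$.

\begin{assumption}\label{as:info}
Valid and invalid blocks look the same to the mechanism and to the validators. After the announcement, a validator may at any time pay $C$ to learn whether the block is valid. He obtains a fraud proof if it is invalid, and nothing else.
\end{assumption}

\begin{assumption}\label{as:challenge}
A validator who finds the block invalid submits the proof from all his accounts before the deadline. The aggregator may submit a proof against his own invalid block at no cost, in his own name or from his accounts.
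\end{assumption}

The first sentence of Assumption~\ref{as:challenge} describes the verifier of~\cite{LZ}. Remark~\ref{rem:variants} shows what remains of the lower bound without it.

\subsection{Mechanisms and Payoffs}
A \emph{mechanism} is a finite protocol of the following form. First $\mathcal A$ announces a block. At the same moment, he and each account may send a sealed message to the mechanism. Finitely many rounds follow. In each round the mechanism sends private messages to $\mathcal A$ and to the accounts, and they reply simultaneously. The mechanism may use hidden coins and may treat accounts differently.

At the end, the mechanism makes net payments $y_0$ to $\mathcal A$ and $y_i$ to account $i$. We require:
\begin{itemize}
\item[] \textbf{(M1)} $y_0\ge-S$, $y_i\ge-V$ for $i\ge1$, and $\sum_{i=0}^n y_i\le U$.
\item[] \textbf{(M2)} The block is rejected if a fraud proof was submitted, and finalized otherwise.
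\item[] \textbf{(M3)} If the block is finalized, no deposit is slashed: $y_i\ge0$ for all $i\ge0$.
\end{itemize}

A validator's utility is the sum of the payments to his accounts, minus $C$ if he verifies. The aggregator's utility is $y_0$ plus the payments to his accounts. If his block is invalid he also receives his private gain $g\in[0,G]$, and if that block is finalized he receives $Z$ as well.

\subsection{Multiple Players}
\begin{definition}
An \emph{environment} is a probability distribution on finitely many states. A state specifies $g$, the owner of each account (subject to the bounds $t$ and $k$), and a private signal for each party. A party's signal includes the set of accounts he holds, and the aggregator's signal includes $g$.
\end{definition}

The state is drawn before the announcement. After that, the parties communicate only through the mechanism. An \emph{equilibrium} is a Bayes--Nash equilibrium of the resulting finite game, so one always exists. Signals may be recommendations of actions. Hence all correlated equilibria are included, and with them the long-run outcomes of regret matching~\cite{HM}.

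Let $\Val$ and $\Inv$ be the events that the block is valid and invalid. The event $\Inv$ splits into $\Rej$ (rejected) and $\Theft$ (finalized). The attack probability, theft probability and system loss are
\[
\beta=\Pr[\Inv],\qquad \theta=\Pr[\Theft],\qquad \loss=\theta Z .
\]

\begin{definition}
A mechanism is \emph{$\eta$-live} if $\beta<\eta$ in every equilibrium of every environment. Its \emph{worst-case loss} is the supremum of $\loss$ over all environments and equilibria. The \emph{optimal loss} $\loss^*_\eta$ is the infimum of the worst-case loss over $\eta$-live mechanisms, and is $\infty$ if there are none.
\end{definition}

\section{Equilibrium Analysis}
This section gives lower bounds on the loss. Throughout the paper, the main text contains sketches and the Appendix contains the complete proofs.

\subsection{The Standard Reward Rule}
In the multi-validator game of~\cite{LZ}, a finalized block pays $B$ to $\mathcal A$ and $T/n$ to each account. After a rejection, $\mathcal A$ receives $-S$, the challengers share $\delta S$, and every other account receives $-f_pV$. Here $\delta,f_p\in[0,1]$.

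\begin{proposition}\label{prop:standard}
Let $n\ge2$, $\delta S\ge2nC$ and $Z\ge4(S+B)$. Even with $t=G=0$, this game has a correlated equilibrium with
\[
\loss\ \ge\ \Bigl(1-\frac1n\Bigr)\frac{CZ}{\delta S+3C}.
\]
\end{proposition}

In this equilibrium one random validator checks each valid block. That suffices to deter the aggregator, and it makes free-riding routine. A free-rider then cannot recognize the rare state in which everybody free-rides and the aggregator knows it.

\subsection{Extension to All Mechanisms}
Assume in this subsection that
\begin{equation}\label{eq:lowerhyp}
t\ge n/2,\qquad 0<\eta<1/3,\qquad 0<G\le mV,\qquad C\le\eta W,\qquad Z>W.
\end{equation}
Let $I=\{1,\dots,m\}$ and $\bar I=\{m+1,\dots,n\}$. Both sets have at most $t$ elements, so $\mathcal A$ may hold either of them. Put
\[
\lambda=1-\sqrt{W/Z},\qquad a=\frac{(1-3\eta)G}{mV+U},\qquad \tau=\frac{\lambda aC}{W},\qquad p=1-2\eta-\tau .
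\]
Then $\tau<\eta$, and so $p>1-3\eta\ge a$.

\begin{table}[ht]
\centering
\caption{The environment $\mathcal E^*$}\label{tab:env}
\begin{tabular}{|c|c|l|c|c|c|}
\hline
State & Probability & Type of $\mathcal A$ & $g$ & Accounts of $\mathcal A$ & Validators in $I$\\
\hline
1 & $\eta$ & delayer & $G$ & none & not tipped\\
2 & $\eta$ & insider & $G$ & $I$ & absent\\
3 & $p-a$ & ordinary & $0$ & none & not tipped\\
4 & $a$ & ordinary & $0$ & none & tipped\\
5 & $\tau$ & thief & $0$ & $\bar I$ & tipped\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:env} defines an environment $\mathcal E^*$. Account $i$ belongs to validator $i$ unless $\mathcal A$ holds it. The aggregator learns only his type, so he cannot tell state~3 from state~4. A validator in $I$ learns one extra bit, which we call being \emph{tipped}. A validator in $\bar I$ learns nothing except that he holds his account.

Fix any mechanism and any equilibrium in $\mathcal E^*$ with $\beta<\eta$. Define
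\[
q=\Pr[\text{some validator in $I$ verifies}\mid\text{state 4}],\qquad
s=\Pr[\Theft\mid\text{state 5}].
\]

\begin{lemma}\label{lem:ordinary}
The ordinary type announces a valid block with probability one.
\end{lemma}

\begin{lemma}\label{lem:tipped}
$q\le\lambda(1-s)$.
\end{lemma}

\begin{lemma}\label{lem:thief}
$s\ge1-q-W/Z$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Under~\eqref{eq:lowerhyp}, every equilibrium of every mechanism in $\mathcal E^*$ satisfies $\beta\ge\eta$ or
\begin{equation}\label{eq:lower}
\loss\ \ge\ (1-3\eta)\,\frac{C\,G\,\bigl(\sqrt Z-\sqrt W\bigr)^2}{(mV+U)\,W}.
\end{equation}
\end{theorem}

\begin{proof}[Sketch]
Deterring the delayer leaves the ordinary type a margin $G$ in favour of honesty. Deterring the insider limits what an aggregator can gain from any behaviour of the accounts in $I$ to about $mV$. So these accounts can be tipped with probability about $G/(mV)$ without tempting the ordinary type. The tipped validators can be offered at most $W$ in total, so they tolerate a thief who accounts for a fraction of about $C/W$ of the tips. Communication does not help them, because the thief holds all other accounts and can reproduce state~4.
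\end{proof}

Every validator in $\mathcal E^*$ holds at most one account, so the theorem applies to both the KYC and the non-KYC scenario.

\begin{remark}\label{rem:variants}
The linear growth in $Z$ survives each of the following changes.
\begin{enumerate}
\item[(a)] If (M3) is dropped, for example to fine failed challenges, the theorem holds with $W$ in place of $mV+U$, after adjusting $a$.
\item[(b)] If verifiers may withhold proofs, it holds with $(Z-W)^2/(4Z)$ in place of $(\sqrt Z-\sqrt W)^2$, after adjusting $\lambda$.
\item[(c)] If a public coin selects the mechanism before the announcement, then $\loss$ is at least $1-\beta/\eta$ times the right side of~\eqref{eq:lower}.
\end{enumerate}
\end{remark}

\section{Non-KYC Scenario}
Proposition~\ref{prop:standard} exploits the fact that an aggregator gains nothing from free-riders as long as one validator verifies. We change the payoffs so that he gains from every free-rider separately.

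\begin{definition}
The \emph{confession mechanism} has a price $P$ with $G<P\le S$, and one round after the announcement. In this round $\mathcal A$ and each account simultaneously submit a fraud proof or nothing. A proof in the aggregator's own name is a \emph{confession}. An account that submits nothing is \emph{silent}. The mechanism always pays $B$ to $\mathcal A$ and $T/n$ to each account, and adds the payments in Table~\ref{tab:confession}.
\end{definition}

\begin{table}[ht]
\centering
\caption{Additional payments when $\nu$ accounts are silent}\label{tab:confession}
\renewcommand\arraystretch{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
 & Aggregator & Challenging account & Silent account\\
\hline
No proof & $0$ & -- & $0$\\
Confession & $\nu V-P$ & $0$ & $-V$\\
Proof, no confession & $-S$ & $(S-P+\nu V)/(n-\nu)$ & $-V$\\
\hline
\end{tabular}
\end{table}

The additional payments sum to $-P$ whenever the block is rejected, and (M1)--(M3) hold. A validator who verifies never loses his deposit, and neither does an honest aggregator. The rule is anonymous and does not use $Z$, $C$, $t$ or $k$.

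Let $N$ be the total number of accounts held by validators who do not verify.

\begin{lemma}\label{lem:sleep}
In every equilibrium of the confession mechanism, $\E[N\one_{\Val}]\le P/V$.
\end{lemma}

\begin{theorem}\label{thm:confession}
Let $V>C$ and $W':=S+(n-k)V-P-C>0$. For every $t<n$, every equilibrium of the confession mechanism in every environment satisfies
\[
\loss\le\frac{C\,P\,Z}{mV\cdot W'},\qquad\quad
\beta\le\frac{P}{P-G}\cdot\frac{C}{V-C}+\frac{Z+S}{Z}\cdot\frac{\loss}{S-G}.
\]
\end{theorem}

\begin{proof}[Sketch]
By Lemma~\ref{lem:sleep}, few accounts free-ride on valid blocks. A sole challenger gains at least $W'$, so a validator free-rides only if the odds of a theft against a valid block are at most $C/W'$. A theft needs at least $m$ free-riding accounts.
\end{proof}

The two bounds meet.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $t\ge n/2$, $0<\eta\le1/10$ and $\loss_0=CGZ/(mVW)$. Suppose that
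\begin{enumerate}
\item[(i)] $C\le\eta^2V/4$, \ $U\le\eta mV$ \ and \ $kV\le\eta W$;
\item[(ii)] $0<G\le\min\{mV,\ S/2,\ \eta W\}$;
\item[(iii)] $W\le\eta^2Z$ \ and \ $\loss_0\le\eta S/8$.
\end{enumerate}
Then
\[
(1-6\eta)\,\loss_0\ \le\ \loss^*_\eta\ \le\ (1+6\eta)\,\loss_0 .
\]
The upper bound is achieved by the confession mechanism with $P=(1+\eta)G$.
\end{theorem}

\begin{corollary}\label{cor:sqrt}
Assume the hypotheses of Theorem~\ref{thm:main}. For a target loss $\ell>0$, put $W_\ell=\sqrt{nCGZ/(m\ell)}$. If $\loss^*_\eta\le\ell$, then $W\ge\sqrt{1-6\eta}\,W_\ell$. Conversely, if $S\le nV$ and $W\ge2W_\ell$, then $\loss^*_\eta\le\ell$.
\end{corollary}

By contrast, Proposition~\ref{prop:standard} shows that, under its hypotheses, the standard rule needs $\delta S+3C\ge(1-1/n)CZ/\ell$.

For a numerical comparison, take $C=1$, $Z=10^9$, $S=10^6$ and $V=10^5$, as in the example of~\cite{MF}. Let $n=50$, $t=40$, $k=5$ and $G=10^4$. The standard rule with $\delta=1$ has an equilibrium with $\loss>970$. The confession mechanism with $P=2G$ has $\loss<3.7$ and $\beta<2.5\cdot10^{-5}$ in every equilibrium.

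\section{KYC Scenario with an Independent Majority}
Now let $k=1$ and $t<n/2$. The thief in $\mathcal E^*$ needed a majority, or exactly half, of the accounts. We show that without it the dependence on $Z$ almost disappears.

The idea is to buy $t+1$ audits at once, so that one of them is independent of $\mathcal A$. Validators who think that fraud is unlikely are reluctant to audit. The more reluctant they are, the more often the mechanism cancels the audit altogether. An aggregator who expects reluctance is then tempted by the whole value $Z$, so reluctance cannot be common on valid blocks.

Assume $T>0$, and fix a fee $\varphi$ with $0<\varphi\le\min\{C,T/n\}$. Put
\begin{gather*}
r=\lceil\log_2(1+Z/S)\rceil,\qquad b=\frac{S}{4(t+1)},\qquad b_j=\Bigl(2-\frac jr\Bigr)b\quad(1\le j\le r),\\
x_1=0,\qquad x_j=2^{\,j-r-2}\quad(2\le j\le r+1).
\end{gather*}
Thus $b\le b_j<2b$ and $x_j\le1/2$.

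\begin{definition}
The \emph{audit auction} always pays $B$ to $\mathcal A$ and $T/n$ to each account, and proceeds as follows.
\begin{enumerate}
\item Before the block can be verified, each account submits a sealed bid in $\{1,\dots,r+1\}$. The bid $r+1$ means abstaining. The accounts are sorted by increasing bid, with ties broken by index. Let $J$ be the bid in position $t+1$. The \emph{winners} are the accounts in positions $1,\dots,t+1$ that did not abstain.
\item With probability $x_J$ the audit is cancelled. Otherwise every winner is \emph{summoned} and pays $\varphi$. Each account learns only whether it is summoned.
\item Fraud proofs are submitted simultaneously. If there is one, the block is rejected and $\mathcal A$ pays $S$. Each summoned account that bid $j$ and submitted a proof receives $b_j$.
\end{enumerate}
\end{definition}

The bounties total at most $S/2$, and (M1)--(M3) hold. In the rest of this section we assume
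\begin{equation}\label{eq:auctionhyp}
k=1,\qquad n\ge2t+1,\qquad T>0,\qquad S\ge\max\{4G,\ 16(t+1)C\},
\end{equation}
and we write
\[
\kappa=n-2t-1+\frac1r,\qquad \Lambda=\frac{320\,n(t+1)\,C}{\kappa}.
\]

\begin{lemma}\label{lem:summon}
In every equilibrium, with probability one, each validator verifies if and only if he is summoned.
\end{lemma}

\begin{lemma}\label{lem:underbid}
In every equilibrium, for $1\le j\le r$,
\[
\Pr[\Inv,\ J=j+1]\le\frac{\Lambda}{10S}\,\Pr[\Val,\ J\ge j].
\]
\end{lemma}

\begin{theorem}\label{thm:auction}
Under~\eqref{eq:auctionhyp}, every equilibrium of the audit auction in every environment satisfies $\loss\le\Lambda$ and $\beta\le4\Lambda/S$.
\end{theorem}

\begin{proof}[Sketch]
An aggregator who announces a valid block must expect cancellation with probability at most $S/(Z+S)$. Lemma~\ref{lem:underbid} transfers this bound to invalid blocks, with a shift of one bid level. The shift costs only a constant factor, because the $x_j$ grow geometrically.
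\end{proof}

\begin{corollary}\label{cor:threshold}
Let $k=1$, $T>0$, $0<\eta<1/3$, $0<G\le\min\{mV,S/4\}$ and $S>1280\,n(t+1)C/\eta$. Fix all parameters except $Z$, and let $Z\to\infty$. Then $\loss^*_\eta=O(1)$ if $n\ge2t+2$, and $\loss^*_\eta=\Omega(Z)$ if $n\le2t$.
\end{corollary}

In the remaining case $n=2t+1$, both bounds of Theorem~\ref{thm:auction} carry the factor $r=O(\log Z)$. We do not know whether this factor is necessary.

\begin{remark}
In~\cite{LZ} the aggregator chooses the value at stake, and the validators see it. Theorems~\ref{thm:confession} and~\ref{thm:auction} still hold if he publicly picks a value $z$ from a finite subset of $(0,Z]$. Every deviation in their proofs can be made conditionally on $z$ and leaves $z$ unchanged. The proofs then bound $\beta$, $\theta$ and $\theta(z+S)$ for each $z$, and averaging gives the stated inequalities. The auction keeps the same $r$, since its proof needs only $2^{-r}\le S/(z+S)$.
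\end{remark}

\section{Suggestion}
\subsubsection{Pay confessing aggregators from free-riders' deposits.}
The subsidy proposed in~\cite{LZ} is meant to steer the attacker towards a smaller $Z$. A subsidy proportional to the silent stake has a different effect: it pays the aggregator to test the validators. In the range of Theorem~\ref{thm:main}, no $\eta$-live mechanism improves on it by more than a factor $1+O(\eta)$.

\subsubsection{Move deposits from $S$ to $V$.}
For fixed $W$, the quantity $\loss_0$ is inversely proportional to $V$. Theorem~\ref{thm:main} asks of $S$ only that $S\ge\max\{2G,8\loss_0/\eta\}$. The advice in~\cite{LZ} to lower $S$ and raise $V$ therefore applies to the optimal mechanism too.

\subsubsection{Decrease $G$.}
The gain from a rejected block enters $\loss_0$ in the same way as the verification cost. Halving the value of a delay helps as much as halving $C$.

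\subsubsection{Use KYC to establish an independent majority.}
If $\mathcal A$ may control half of the accounts, then limiting each validator to one account does not remove the linear dependence on $Z$. If he cannot, it does. The constant in Theorem~\ref{thm:auction} is large and we do not claim that it is optimal. For moderate $Z$, Theorem~\ref{thm:confession} may give the better bound even when $t<n/2$.

\subsubsection{Keep submissions sealed.}
Both mechanisms need simultaneous submissions, so nobody may decide whether to open a commitment after seeing the others. Timed commitments~\cite{BN} or the constructions in~\cite{MBEJ} are natural tools for this. The auction also needs its bids and summonses to remain private. Neither guarantee covers an aggregator who bribes more than $t$ accounts.

\section*{Appendix}
We use two standard properties of an equilibrium. Every pure strategy that a party uses with positive probability is a best response given his signal. Also, no deviation that depends only on his signal and on the pure strategy he was about to use has positive expected gain.

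\subsubsection{The proof of Proposition~\ref{prop:standard}}
\begin{proof}
Put
\[
h=\frac{\delta S}{\delta S+(3-1/n)C},\qquad \rho=\frac{2hC}{\delta S},\qquad \theta=\Bigl(1-\frac1n\Bigr)\frac{hC}{\delta S}.
\]
These numbers sum to $1$. Each player is privately told his own part of the following recommendation:
\begin{itemize}
\item with probability $h$, the block is valid and one uniformly random validator verifies;
\item with probability $\rho$, the block is invalid and all validators verify;
\item with probability $\theta$, the block is invalid and nobody verifies.
\end{itemize}
We check the four obedience conditions, weighting gains by unconditional probabilities.

An aggregator told to be honest would certainly be caught. An aggregator told to attack gains $\theta Z-\rho(S+B)$ by obeying. This is nonnegative because $(1-1/n)Z\ge2(S+B)$.

A validator told to verify gains $\rho(\delta S/n+f_pV-C)-hC/n$ by obeying. Since $C\le\delta S/(2n)$, this is at least $\rho\delta S/(2n)-hC/n=0$. A validator told to free-ride would gain $\theta(\delta S-T/n-C)-(1-1/n)hC\le0$ by verifying.

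So obedience is an equilibrium, and its loss $\theta Z$ satisfies the stated bound.\qed
\end{proof}

\subsubsection{The proof of Lemma~\ref{lem:ordinary}}
\begin{proof}
Let $\sigma$ range over the pure strategies of an aggregator without accounts. Call $\sigma$ valid or invalid according to its block. Let $u(\sigma)$ be the expectation of $y_0+Z\one_{\Theft}$ when all $n$ validators use their equilibrium strategies and those in $I$ are not tipped. Let $u'(\sigma)$ be the same expectation when those in $I$ are tipped.

Since $\beta<\eta$, the delayer and the insider each announce a valid block with positive probability. For the delayer, this gives a valid $\sigma^*$ such that
\begin{equation}\label{eq:delayer}
u(\sigma)+G\le u(\sigma^*)\qquad\text{for every invalid }\sigma .
\end{equation}
A valid block is finalized by (M2). Hence $u'(\sigma^*)\ge0$ by (M3).

The insider's equilibrium utility is attained with a valid block, so it is at most $U$ by (M1) and (M3). He could instead play an invalid $\sigma$ and operate each account in $I$ exactly as its tipped validator would. This costs him nothing, because he knows the outcome of any verification and has the fraud proof. The validators in $\bar I$ have the same signal in states 1--4, so they use the same strategies as in the definition of $u'$. The insider's accounts lose at most $mV$. Therefore
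\begin{equation}\label{eq:insider}
u'(\sigma)+G-mV\le U\qquad\text{for every invalid }\sigma .
\end{equation}

The ordinary type assigns probability $\varepsilon=a/p$ to state~4, and $\varepsilon<G/(mV+U)$ because $p>1-3\eta$. By~\eqref{eq:delayer} and~\eqref{eq:insider}, an invalid $\sigma$ gives him
\begin{align*}
(1-\varepsilon)u(\sigma)+\varepsilon u'(\sigma)
&\le(1-\varepsilon)u(\sigma^*)-G+\varepsilon(mV+U)\\
&<(1-\varepsilon)u(\sigma^*)+\varepsilon u'(\sigma^*).
\end{align*}
So no invalid strategy is a best response for him.\qed
\end{proof}

\subsubsection{The proof of Lemma~\ref{lem:tipped}}
\begin{proof}
For $i\in I$, let $q_i$ be the probability that $i$ verifies, given state~4. Let $F_i$ be the event that $i$ verifies an invalid block. Consider the following deviation of $i$ when he is tipped. He never verifies, and whenever his strategy calls for verification he continues as if the answer had been ``valid''. At any history where this prescription is undefined, he acts arbitrarily. Couple the original and the deviating play by using the same coins.

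In state~4 the block is valid by Lemma~\ref{lem:ordinary}. All messages and payments are then unchanged, and $i$ saves $Cq_i$ in expectation.

In state~5, messages and payments are unchanged outside $F_i$. On $F_i$ his payment was $y_i$ and is now at least $-V$, so he loses at most $y_i+V$. The deviation is not profitable, and so
\[
aCq_i\le\tau\,\E\bigl[(y_i+V)\one_{F_i}\mid\text{state 5}\bigr].
\]
By (M1), each $y_i+V$ is nonnegative and $\sum_{i\in I}(y_i+V)\le W$. Summing over $I$, and using $q\le\sum_iq_i$ and $\tau W=\lambda aC$, we obtain
\begin{equation}\label{eq:q}
q\le\lambda\,\Pr\Bigl[\,\bigcup_{i\in I}F_i\Bigm|\text{state 5}\Bigr].
\end{equation}
On each $F_i$ the block is rejected, by Assumption~\ref{as:challenge} and (M2). Hence the last probability is at most $1-s$.\qed
\end{proof}

\subsubsection{The proof of Lemma~\ref{lem:thief}}
\begin{proof}
The thief has the following strategy. He announces an invalid block and sends the messages that the ordinary type would send in equilibrium. He operates each account in $\bar I$ as its validator would, answering every simulated verification with ``valid''. At histories that cannot occur in state~4 he acts arbitrarily.

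Couple this play with the equilibrium play in state~4, where the block is valid by Lemma~\ref{lem:ordinary}. The validators in $I$ are tipped in both plays. By Assumption~\ref{as:info}, the two plays produce the same messages as long as no validator in $I$ verifies. With probability $1-q$ none of them ever does. In that case no proof is submitted, and the invalid block is finalized.

By (M1), this strategy yields at least $(1-q)Z-S-tV$. Also by (M1), the thief's equilibrium utility is at most $sZ+U+mV$. Hence $sZ\ge(1-q)Z-W$.\qed
\end{proof}

\subsubsection{The proof of Theorem~\ref{thm:lower}}
\begin{proof}
Suppose that $\beta<\eta$. Since $W/Z=(1-\lambda)^2$, Lemmas~\ref{lem:tipped} and~\ref{lem:thief} give
\[
1-s\le\lambda(1-s)+(1-\lambda)^2 .
\]
Thus $s\ge\lambda$, and $\loss\ge\tau sZ\ge aC\lambda^2Z/W$. Substituting the value of $a$ and $\lambda^2Z=(\sqrt Z-\sqrt W)^2$ gives~\eqref{eq:lower}.\qed
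\end{proof}

\subsubsection{The proof of Remark~\ref{rem:variants}}
\begin{proof}
(a) Condition (M3) was used only in Lemma~\ref{lem:ordinary}. Without it, (M1) bounds the insider's utility from a valid block by $U+tV$, and gives $u'(\sigma^*)\ge-S$. The last display in that proof then holds whenever $\varepsilon W<G$. Take $a=(1-3\eta)G/W$.

(b) Only the last step of Lemma~\ref{lem:tipped} is affected, and~\eqref{eq:q} still gives $q\le\lambda$. Take $\lambda=(1-W/Z)/2$. Lemma~\ref{lem:thief} gives $s\ge\lambda$, so again $\loss\ge aC\lambda^2Z/W$.

(c) For each outcome of the coin, the inequality follows from Theorem~\ref{thm:lower}. It is linear in $(\loss,\beta)$, so it is preserved by averaging.\qed
\end{proof}

\subsubsection{The proof of Lemma~\ref{lem:sleep}}
\begin{proof}
Whenever $\mathcal A$ is about to announce a valid block, let him instead announce an invalid one, confess, and submit the proof from all his accounts. The validators' decisions to verify are unchanged, so exactly $N$ accounts are silent. His gain is $VN-P+g\ge VN-P$. Hence $\E[(VN-P)\one_{\Val}]\le0$.\qed
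\end{proof}

\subsubsection{The proof of Theorem~\ref{thm:confession}}
\begin{proof}
Let $k_e\le k$ be the number of accounts of validator $e$, and let $D_e$ be the indicator that he does not verify. Thus $N=\sum_ek_eD_e$. Suppose that $k_e\ge1$ and $D_e=1$. If he verifies instead, his utility changes as follows.
\begin{itemize}
\item On $\Val$ he loses $C$.
\item On $\Rej$ he keeps his deposits, and gains at least $k_eV-C\ge V-C$.
\item On $\Theft$ he becomes the only challenger, and gains $S-P+(n-k_e)V-C\ge W'$.
\end{itemize}
The expected gain is nonpositive for each of his signals, and the signal determines $k_e$. We may therefore multiply by $k_e$ and sum over signals and validators. Together with Lemma~\ref{lem:sleep}, this gives
\begin{equation}\label{eq:master}
W'\,\E[N\one_{\Theft}]+(V-C)\,\E[N\one_{\Rej}]\ \le\ C\,\E[N\one_{\Val}]\ \le\ \frac{CP}{V}.
\end{equation}
On $\Theft$ no validator verifies, so $N\ge m$. Hence $\theta\le CP/(mVW')$, which is the bound on $\loss$.

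To bound $\beta$, split $\Inv$ into two events. In $X$, the aggregator submits a proof, in his own name or from an account. In $Y$, he submits none. Each event is determined by his signal and pure strategy. So on each of them he does at least as well, in expectation, as with a valid block.

On $X$ the block is rejected. The additional payments sum to $-P$, and those of the validators sum to at least $-VN$. His advantage over a valid block is thus at most $VN-P+G$. By~\eqref{eq:master},
\[
(P-G)\Pr[X]\le V\,\E[N\one_{\Rej}]\le\frac{CP}{V-C}.
\]
The event $Y$ contains $\Theft$. His advantage is at most $Z+G$ on $\Theft$ and at most $G-S$ on the rest of $Y$. Therefore
\[
(S-G)\Pr[Y]\le\theta(Z+S).
\]
Adding the bounds on $\Pr[X]$ and $\Pr[Y]$ completes the proof.\qed
\end{proof}

\subsubsection{The proof of Theorem~\ref{thm:main}}
\begin{proof}
Conditions (i)--(iii) imply~\eqref{eq:lowerhyp}. They also give $(\sqrt Z-\sqrt W)^2\ge(1-\eta)^2Z$ and $mV+U\le(1+\eta)mV$. An $\eta$-live mechanism has an equilibrium in $\mathcal E^*$, and $\beta<\eta$ in it. By Theorem~\ref{thm:lower},
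\[
\loss^*_\eta\ge\frac{(1-3\eta)(1-\eta)^2}{1+\eta}\,\loss_0\ge(1-3\eta)(1-\eta)^3\loss_0\ge(1-6\eta)\loss_0 .
\]

For the upper bound take $P=(1+\eta)G$. By (ii), $G<P\le S$. By (i), (ii) and $\eta\le1/10$,
\[
W'=W-U-kV-P-C\ge\Bigl(1-3\eta-\tfrac54\eta^2\Bigr)W\ge\Bigl(1-\tfrac{25}8\eta\Bigr)W .
\]
Theorem~\ref{thm:confession} now gives
\[
\loss\le\frac{1+\eta}{1-25\eta/8}\,\loss_0\le(1+6\eta)\loss_0 ,
\]
where the last step again uses $\eta\le1/10$. In particular $\loss\le1.6\,\loss_0\le\eta S/5$. Since $S\le Z/100$ and $S-G\ge S/2$, the same theorem gives
\[
\beta\le\frac{\eta(1+\eta)}{4-\eta^2}+1.01\cdot\frac{2\eta}{5}<0.7\,\eta .
\]
So the mechanism is $\eta$-live.\qed
\end{proof}

\subsubsection{The proof of Corollary~\ref{cor:sqrt}}
\begin{proof}
We have $\loss_0=\ell\,(W_\ell/W)^2\cdot W/(nV)$. The first claim follows from $W\ge nV$ and the lower bound in Theorem~\ref{thm:main}. If $S\le nV$, then $W\le2.1\,nV$ by (i). The upper bound then gives $\loss^*_\eta\le1.6\cdot2.1\,\ell\,(W_\ell/W)^2$, which is less than $\ell$ when $W\ge2W_\ell$.\qed
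\end{proof}

\subsubsection{The proof of Lemma~\ref{lem:summon}}
\begin{proof}
After bidding, a validator receives a single bit. Given his signal, a pure strategy therefore amounts to a bid and two decisions: whether to verify if summoned, and whether to verify if not. Verifying before the bit arrives is equivalent to verifying in both cases. Fix a pure strategy that he uses with positive probability.

Suppose that it verifies when he is not summoned, and that this happens with positive probability. An account that is not summoned always receives exactly $T/n$. Dropping this verification is thus strictly better.

Suppose that it does not verify when he is summoned, and that he is summoned with positive probability. Then he never earns a bounty and sometimes pays $\varphi$. Abstaining and never verifying is strictly better.\qed
\end{proof}

\subsubsection{The proof of Lemma~\ref{lem:underbid}}
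\begin{proof}
Put $c=C+\varphi$. By~\eqref{eq:auctionhyp}, $c\le2C\le b/2$. Fix the state, all bids and the validity of the block, and average over the cancellation coin. Consider a validator $i$ who bids $j_i$ and verifies exactly when summoned. Apart from $T/n$, his utility is
\[
(1-x_J)\,(b_{j_i}\one_{\Inv}-c)\quad\text{if he is a winner},\qquad 0\quad\text{otherwise}.
\]
This does not depend on whether anyone else verifies. By Lemma~\ref{lem:summon}, it describes his equilibrium utility.

Let him deviate by bidding $\min\{j_i,j\}$ and verifying exactly when summoned. Lowering his bid cannot increase $J$, and cannot turn him from a winner into a non-winner. His gain $\Delta_i$ has the following properties.
\begin{enumerate}
\item If $J<j$, then $\Delta_i=0$. Either his bid is unchanged, or it exceeds $J$ both before and after the deviation.
\item If the block is valid and $J\ge j$, then $\Delta_i\ge-c$.
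\item If the block is invalid, then $\Delta_i\ge0$.
\item Suppose that the block is invalid, $J=j+1$, and $i$ is in one of the positions $t+1,\dots,n$. Then $j_i>j$. At most $t$ bids are at most $j$, so he is a winner after the deviation. If he was not a winner before, then $\Delta_i\ge(b-c)/2\ge b/4$. If he was, then $j_i=j+1$ and $\Delta_i\ge(b_j-b_{j+1})/2\ge b/(4r)$.
\end{enumerate}
The positions $t+1,\dots,n$ contain $n-t$ accounts. At least $n-2t$ of them belong to validators, who are distinct because $k=1$. At most one of them is a winner. Hence, on the event $\{\Inv,\ J=j+1\}$,
\[
\sum_i\Delta_i\ge\frac b4\Bigl(n-2t-1+\frac1r\Bigr)=\frac{b\kappa}4 .
\]
Each $\Delta_i$ is the gain from a unilateral deviation, so $\E[\sum_i\Delta_i]\le0$. At most $n$ validators are present in any state. It follows that
\[
\frac{b\kappa}4\Pr[\Inv,\ J=j+1]\le nc\,\Pr[\Val,\ J\ge j].
\]
Finally, $4nc/(b\kappa)\le32\,n(t+1)C/(\kappa S)=\Lambda/(10S)$.\qed
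\end{proof}

\subsubsection{The proof of Theorem~\ref{thm:auction}}
\begin{proof}
Whenever $\mathcal A$ is about to announce a valid block, let him instead announce an invalid one, keep the bids of his accounts, and submit no proof. The bids, the summonses, the fees and the validators' decisions to verify are unchanged. If the audit is cancelled, then nobody verifies by Lemma~\ref{lem:summon}, and he gains at least $Z$. Otherwise he loses at most $S$. Hence $\E[(x_JZ-(1-x_J)S)\one_{\Val}]\le0$, and so
\begin{equation}\label{eq:cancel}
\E[x_J\one_{\Val}]\le\frac S{Z+S}.
\end{equation}

If $J\le r$, there are $t+1$ winners, and at least one belongs to a validator. By Lemma~\ref{lem:summon}, an invalid block is then finalized with probability at most $x_J$. If $J=r+1$, it is finalized with probability at most $1=2x_J$. Recall that $x_1=0$ and that $2x_{j+1}=2^{j-r}$ for $1\le j\le r$. Lemma~\ref{lem:underbid} gives
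\[
\theta\le\sum_{j=1}^r2^{j-r}\Pr[\Inv,\ J=j+1]
\le\frac{\Lambda}{10S}\,\E\Bigl[\one_{\Val}\sum_{j=1}^{\min\{J,r\}}2^{j-r}\Bigr].
\]
The inner sum equals $2^{1-r}$ if $J=1$. It is less than $2^{J+1-r}=8x_J$ if $J\ge2$. By~\eqref{eq:cancel} and $2^{-r}\le S/(Z+S)$,
\[
\theta\le\frac{\Lambda}{10S}\cdot\frac{8S+2S}{Z+S}=\frac{\Lambda}{Z+S}.
\]
In particular $\loss\le\Lambda$.

To bound $\beta$, compare an invalid block with a valid block and the same bids. On $\Theft$ the invalid block is better for $\mathcal A$ by at most $Z+G$. On $\Rej$ he pays $S$ and his accounts recover at most $S/2$, so it is worse by at least $S/2-G\ge S/4$. Thus $(\beta-\theta)S/4\le\theta(Z+G)$, and
\[
\frac{\beta S}4\le\theta\Bigl(Z+G+\frac S4\Bigr)\le\theta(Z+S)\le\Lambda .
\]
This is the second bound.\qed
\end{proof}

\subsubsection{The proof of Corollary~\ref{cor:threshold}}
\begin{proof}
If $n\ge2t+2$, then~\eqref{eq:auctionhyp} holds and $\kappa\ge1$. So $\Lambda\le320\,n(t+1)C$ and $4\Lambda/S<\eta$ for every $Z$. By Theorem~\ref{thm:auction}, the audit auction is $\eta$-live and its loss is bounded independently of $Z$.

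If $n\le2t$, then~\eqref{eq:lowerhyp} holds for all $Z>W$. By Theorem~\ref{thm:lower}, $\loss^*_\eta$ is at least the right side of~\eqref{eq:lower}, which is $\Omega(Z)$.\qed
\end{proof}

\end{document}
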